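# Convergence Rates for the MAP of a Log-Concave Exponential Family: log d Samples Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the expected Kullback–Leibler divergence of the maximum likelihood estimate (MLE) and of the conjugate maximum a posteriori (MAP) when there are far fewer samples than parameters. The bounds cover every $d$-dimensional exponential family in which a sum of $k$ sufficient statistics has a log-concave density, including gamma and Gaussian families. As soon as $n\ge Ck\log(2d)$, the risk of the MLE is $\frac d{2n}\big(1+O((k/n)^{1/4})\big)$, with universal constants. The MAP obeys the same upper bound, plus a bias that is $O(n^{-2})$ at any fixed relative accuracy. The sample size is optimal up to a factor $\log\log d$: for $k=1$ and $n\le\log d/(2\log\log d)$, the risk of the MLE can exceed $d$.

## 1 INTRODUCTION

**Models and estimators.** In an exponential family, the MLE averages the sufficient statistics of the data, and the conjugate MAP adds fictitious observations to this average. Classical asymptotics predict a Kullback–Leibler (KL) risk of $d/2n$ for both. A finite-sample version is hard to obtain because the loss explodes at the boundary of the parameter space.

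**Known bounds.** Le Priol et al. (2021) bound the risk of the MAP for a Gaussian variance and for gamma distributions of known shape. Their main bound concerns a single parameter, and its variance term is twice the asymptote. They ask for a result that covers many families and applies when $n\lesssim d$. Local quadratic approximations require at least of order $d$ samples (§6), which raises the question

$$\boxed{\textit{How many samples are needed before the risk is close to } d/2n\,?}\tag{$\star$}$$

**Contributions.** We answer ($\star$) for log-concave families, up to a factor $\log\log d$.

- We bound the risks of the MLE and the MAP, with the exact leading constant, from a number of samples logarithmic in $d$ (§4.1).
- We construct families in which slightly fewer samples do not suffice (§4.2).
- We show that a prior of logarithmic weight removes the condition on $n$, at the price of a constant factor (§4.3).

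**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are universal and fixed. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms.

## 2 TECHNICAL BACKGROUND

**Duality.** An exponential family has densities $\exp(\langle\theta,T(x)\rangle-A(\theta))$ with $T(x)\in\mathbb R^d$. We index it by the mean parameter $\mu=\nabla A(\theta)\in\mathcal M$. The true distribution is $p^*=p_{\mu^*}$. We set
$$F=\operatorname{Cov}_{p^*}(T)^{-1},\qquad \|v\|_F^2=v^\top Fv,\qquad D(\mu)=\mathcal B_{A^*}(\mu;\mu^*).$$
The Bregman divergence $D(\mu)$ of the entropy $A^*$ equals $\mathrm{KL}(p_\mu\|p^*)$ on $\mathcal M$. It is infinite outside the closure of $\mathcal M$.

**Log-concavity.** A random vector is *isotropic* if it has mean zero and identity covariance. Letwin (2026, Theorem 1.2) proves that $\operatorname{Var}\langle MX,X\rangle\le8\|M\|_{\rm HS}^2$ for every isotropic log-concave $X$ and every symmetric $M$. As he notes, the Cauchy–Schwarz inequality then gives
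$$\big\|\mathbb E[\langle X,u\rangle XX^\top]\big\|_{\rm HS}^2\le8|u|^2\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$

## 3 PROBLEM FORMULATION

Let $T_1,\dots,T_n$ be the sufficient statistics of i.i.d. samples from $p^*$. For a prior with weight $n_0\ge0$ and mean $\mu_0\in\mathcal M$, the MAP and its risk are
$$\hat\mu_n=\frac{n_0\mu_0+\sum_iT_i}{n_0+n},\qquad R_n=\mathbb E\,\mathrm{KL}(p^*\|p_{\hat\mu_n}).$$
The MLE is the case $n_0=0$. We write $w=n_0/(n_0+n)$.

**Assumption LC($k$).** The sum $T_1+\dots+T_k$ has a log-concave density on $\mathbb R^d$.

This assumption does not depend on $\mu^*$, because exponential tilting preserves log-concavity. It makes the family minimal. It also makes it regular, because integrable log-concave functions decay exponentially.

## 4 MAIN RESULTS

All proofs are in the appendix.

### 4.1 Upper Bounds

**Theorem 1 (MLE Bound).** *Assume LC($k$) and $n\ge C_0k\log(2d)$. The MLE exists almost surely, and*
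$$\Big|R_n-\frac d{2n}\Big|\le C\Big(\frac kn\Big)^{1/4}\frac dn.$$

**Theorem 2 (MAP Bound).** *Assume LC($k$) and $n\ge C_0k\log(2d)$. For every prior,*
$$R_n\le C\,\frac{d+n_0D(\mu_0)}n.\tag{2}$$
*Moreover, for every $\varepsilon\in[(k/n)^{1/4},\frac12]$,*
$$R_n\le(1+C\varepsilon)\frac{nd}{2(n+n_0)^2}+C\varepsilon\,D\Big(\mu^*+\frac w{\varepsilon^2}(\mu_0-\mu^*)\Big)+Ce^{-cn/k}\,\frac{n_0}nD(\mu_0).\tag{3}$$
*If $\sqrt k\,w\|\mu_0-\mu^*\|_F\le c\varepsilon^2$, the middle term is at most*
$$\frac C{\varepsilon^3}\,\frac{n_0^2\|\mu_0-\mu^*\|_F^2}{(n+n_0)^2}.\tag{4}$$

For fixed $\varepsilon$, this has the variance–bias form $v/n+b/n^2$ sought by Le Priol et al. Up to the factor $1+C\varepsilon$, the variance term is exactly that of a Gaussian with known covariance.

### 4.2 Lower Bound

**Theorem 3 (Necessary Sample Size).** *Let $n\ge2$ and $d^{1/n}\ge Cn^2$. There are a $d$-dimensional family satisfying LC(1) and a parameter $\mu^*$ for which the MLE has*
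$$R_n\ge c\,\frac{d^{1+1/n}}{n^2}.$$

In particular, for large $d$ and $2\le n\le\log d/(2\log\log d)$, the risk can exceed $d$. The worst-case critical sample size under LC(1) therefore lies between $c\log d/\log\log d$ and $C\log d$.

### 4.3 All Sample Sizes

Since $\mathcal M$ is open, any prior with $n_0>0$ splits as $n_0\mu_0=a\mu^*+(n_0-a)\mu_1$, with $0<a\le n_0$ and $\mu_1\in\mathcal M$.

**Proposition 4 (Few Samples).** *Assume LC($k$). For every $n\ge1$ and every such splitting with $a>(2k-n)_+$,*
$$R_n\le\frac{3d+n_0D(\mu_1)}{a-(2k-n)_+}.$$

Combine this with (2) and $D(\mu_0)\le D(\mu_1)$. If $a\ge Ck\log(2d)$, we get $R_n\le C(d+n_0D(\mu_1))/n$ for **every** $n\ge1$.

## 5 ILLUSTRATING EXAMPLES

**Gaussian variance.** The family $\mathcal N(0,\sigma^2)$ satisfies LC(2), and gamma distributions of known shape $\alpha$ satisfy LC($\lceil1/\alpha\rceil$). Here (3) removes the factor 2 from the leading term of Le Priol et al. (2021, Theorem 2), although our constants are not explicit.

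**Full Gaussian.** Take $T(x)=(x,xx^\top)$ with $x\in\mathbb R^p$, so that $d=p(p+3)/2$. Up to an exponential tilt, a sum $(s,S)$ of $k$ statistics has density proportional to
$$\det(S-ss^\top/k)^{(k-p-2)/2}.$$
Hence LC($p+2$) holds, and Theorem 2 applies from $n\asymp\sqrt d\log d$. Linear images preserve log-concavity, so Gaussian graphical models also satisfy LC($p+2$).

**Convex supports.** Take $T(x)=x$ with any log-concave base density, such as a Gaussian truncated to a convex set or the uniform density on a polytope. Then LC(1) holds and $C\log(2d)$ samples suffice, however dependent the coordinates are.

## 6 EARLIER SOLUTIONS AND PROOF STRATEGY

**Locally quadratic regime.** Portnoy (1988) studies the MLE in growing dimension, with $d/n\to0$. Kakade et al. (2010) and Ostrovskii and Bach (2021) give high-probability bounds which, without sparsity, need $n\gtrsim d$. So does the self-concordance argument of Le Priol et al. These approaches place the estimator in a neighborhood where the loss is nearly quadratic. The MLE lies at distance about $\sqrt{d/n}$ from $\mu^*$ in the norm $\|\cdot\|_F$, so this is not possible in our regime.

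**Optimization.** The MAP is the last iterate of stochastic mirror descent with step sizes $1/(n_0+n)$. Hendrikx (2024) uses this to obtain finite-time guarantees for a Gaussian with unknown mean and variance, through a recursion on the reversed divergence. Theorem 2 bounds the function value at the last iterate for the whole class LC($k$). It is not an analysis of mirror descent on general objectives.

**Our approach.** The loss can be recovered from the derivative of the convex function $\lambda\mapsto D(\mu^*+\lambda(\hat\mu_n-\mu^*))$ at $\lambda=1$. We estimate a truncation of this function in expectation on both sides of $1$. The delicate side is $\lambda>1$, where the point may leave $\mathcal M$.

We use the stochastic localization of Eldan (2013) and, as Eldan et al. (2020) do, average independent copies of it. The comparison with a Gaussian builds on Eldan and Lehec (2014), including a device they attribute to Maurey, and on Bizeul and Klartag (2025). Gaussian comparisons for sums of log-concave vectors also appear in arXiv:2612.43060. We prove the versions we need.

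## 7 CONCLUSION

In log-concave families, the classical rate $d/2n$ is already valid when the number of samples is a large multiple of $\log d$. We have not closed the $\log\log d$ gap, and we do not claim that the exponent $1/4$ or the dependence on $k$ is optimal. Discrete families fall outside our assumption, and Theorem 1 fails for categorical variables, whose MLE has infinite risk.

# Appendix

## A NORMALIZATION

We use the coordinates $y=\sqrt k\,F^{1/2}(\mu-\mu^*)$. Let $\xi_i$ and $m_0$ be the images of $T_i$ and $\mu_0$. Then $X=(\xi_1+\dots+\xi_k)/k$ is isotropic and log-concave. Call its law $P$, and set $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$ and $\varphi=\Lambda^*$. In these coordinates,
$$\varphi(y)=kD(\mu),\qquad \ell(y):=\Lambda(\nabla\varphi(y))=k\,\mathrm{KL}(p^*\|p_\mu).$$
Let $U(y)=\langle\nabla\varphi(y),y\rangle=\varphi(y)+\ell(y)$, and define
$$Y=\frac1n\sum_{i=1}^n\xi_i,\qquad Z=wm_0+(1-w)Y,\qquad q=\lfloor n/k\rfloor,\qquad\gamma=\frac{n_0}n\varphi(m_0).$$
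Thus $kR_n=\mathbb E\,\ell(Z)$.

Write $\bar X_j$ for the mean of $j$ independent copies of $X$. A sample mean is a conditional expectation of any shorter sample mean. Hence, for closed convex $f\ge0$ and $q\ge1$,
$$\mathbb Ef(\bar X_{q+1})\le\mathbb Ef(Y)\le\mathbb Ef(\bar X_q).\tag{5}$$
The Donsker–Varadhan inequality gives
$$\varphi(y)\le\mathrm{KL}(Q\|P)\quad\text{whenever $Q$ has mean $y$}.\tag{6}$$
Testing the supremum that defines $\varphi(\lambda y)$ at $\theta=\nabla\varphi(y)$ gives
$$\varphi(\lambda y)\ge\lambda\varphi(y)+(\lambda-1)\ell(y)\ge(\lambda-1)U(y).\tag{7}$$

The inequality $e^x\ge1+x+x^2/2+x^3/6$, together with (1) and the convexity of $\Lambda$, gives $\Lambda(\theta)\ge c\min(|\theta|^2,|\theta|)$. Hence $\varphi(y)\le C|y|^2$ for $|y|\le c$, which proves (4).

For $L\ge1$, define the truncation
$$\varphi_L(y)=\max\{\langle\theta,y\rangle-\Lambda(\theta):\ \Lambda(\theta)\le L\}.$$
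It is convex, coercive and $CL$-Lipschitz, and $0\le\varphi_L\le\varphi$. If $\ell(y)\le L$, then (7) holds with $\varphi_L(\lambda y)$ on the left.

## B STOCHASTIC LOCALIZATION

### B.1 The Process

We recall the construction of Eldan (2013), with a general control as in Eldan et al. (2020). Let
$$P_t(dx)\propto e^{\langle v_t,x\rangle-x^\top\Psi_tx/2}P(dx)$$
have mean $a_t$ and covariance $\Gamma_t$. Here $v_0=0$, $\Psi_0=0$ and
$$dv_t=K_t\,dW_t+K_t^2a_t\,dt,\qquad d\Psi_t=K_t^2\,dt,$$
for a standard Brownian motion $W$ and a positive definite control $K_t$. Itô's formula gives $dP_t(x)=\langle x-a_t,K_t\,dW_t\rangle P_t(x)$, and therefore
$$da_t=\Gamma_tK_t\,dW_t,\qquad d\Gamma_t=\Gamma_t^{1/2}H_t(\Gamma_t^{1/2}K_t\,dW_t)\Gamma_t^{1/2}-\Gamma_tK_t^2\Gamma_t\,dt.\tag{8}$$
Here $H_t(u)=\mathbb E_{P_t}[\langle z,u\rangle zz^\top]$ with $z=\Gamma_t^{-1/2}(x-a_t)$. The drift of $\mathrm{KL}(P_t\|P)$ is $\frac12\operatorname{tr}(K_t\Gamma_tK_t)$.

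Each $P_t$ is log-concave. So (1) and the symmetry $H_t(u)v=H_t(v)u$ give
$$\|H_t(u)\|_{\rm HS}^2\le8|u|^2,\qquad\sum_jH_t(e_j)^2\preceq8I.\tag{9}$$
The Brascamp–Lieb inequality gives $\Gamma_t\preceq\Psi_t^{-1}$ for $t>0$.

We use two controls: $K_t=\Gamma_t^{-1}$, stopped when $\|\Gamma_t-I\|$ reaches $1/2$, and $K_t=\Gamma_t^{-1/2}$. Neither requires compact support. Since $P$ has exponential tails, the coefficients are Lipschitz near $(0,0)$ within $\{\Psi\succeq0\}$, and they are smooth for $\Psi\succ0$. The solution thus exists as long as $\Gamma_t$ and $\Gamma_t^{-1}$ stay bounded. For the second control they do so on bounded intervals, because $\operatorname{tr}\Gamma_t$ is a nonnegative local supermartingale and $\log\det\Gamma_t$ has bounded coefficients by (9). Finally, $P_t(B)$ is a bounded local martingale, hence a martingale, for every Borel set $B$.

### B.2 The Entropy at a Gaussian Point

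**Lemma 5.** *Let $G\sim\mathcal N(0,I)$, $0<t\le1/4$ and $L\ge1$. Then*
$$\mathbb E\varphi_L(\sqrt t\,G)\le\tfrac12\,td+Ct^{3/2}d+CLd\,e^{-c/t}.$$

*Proof.* Use $K_s=\Gamma_s^{-1}$ until the time $\tau$ at which $\|\Gamma_s-I\|=1/2$. Up to that time, $a_s=W_s$ and $\Gamma_s=(1-s)I+N_s$, where $dN_s=\sum_jG_j\,dW_s^j$ for symmetric matrices $G_j$. We stop $N$ at $\tau$. By (8) and (9),
$$u^\top\sum_jG_j^2\,u=\big\|\Gamma_s^{1/2}H_s(\Gamma_s^{1/2}u)\Gamma_s^{-1/2}\big\|_{\rm HS}^2\le36|u|^2.$$

This has two consequences. First, $\mathbb E\|N_s\|_{\rm HS}^2\le36sd$. Second, the drift of $\operatorname{tr}e^{\beta N_s}$ is at most $\frac{\beta^2}2\sum_j\operatorname{tr}(e^{\beta N_s}G_j^2)$, so $e^{-18\beta^2s}\operatorname{tr}e^{\beta N_s}$ is a supermartingale for every real $\beta$. The event $\tau\le t$ forces $\|N_\tau\|\ge1/4$. Optimizing over $\beta$ gives $\mathbb P(\tau\le t)\le2de^{-c/t}$.

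Before $\tau$, we have $\operatorname{tr}\Gamma_s^{-1}\le d+2\sqrt d\,\|\Gamma_s-I\|_{\rm HS}$. By (6) and Fatou's lemma,
$$\mathbb E\varphi(W_{t\wedge\tau})\le\frac12\mathbb E\int_0^{t\wedge\tau}\operatorname{tr}\Gamma_s^{-1}\,ds\le\tfrac12\,td+Ct^{3/2}d.$$
We conclude with the Lipschitz bound on $\varphi_L$ and $\mathbb E|W_t-W_{t\wedge\tau}|\le\sqrt{td\,\mathbb P(\tau\le t)}$. ∎

### B.3 Embedding a Sample Mean

For a continuous martingale with $d\langle M\rangle_t=\Sigma_t\,dt$, put
$$h(M)=\int_0^\infty\big(\mathbb E\|\Sigma_t\|_{\rm HS}^2\big)^{1/2}dt.$$

**Lemma 6.** *For every $q\ge1$ there is a continuous $L^2$-bounded martingale $M$ with $M_0=0$, with $M_\infty$ distributed as $\bar X_q$, and with*
$$h(M)\le C\sqrt d/q,\qquad\mathbb P\big(\|\langle M\rangle_\infty\|\ge C_1/q\big)\le de^{-q}.$$

*Proof.* Use $K_t=\Gamma_t^{-1/2}$, and let $Q_t=\langle a\rangle_t=\int_0^t\Gamma_s\,ds$.

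*Step 1: moments.* Fix an orthogonal projection $\Pi$ and an integer $p\ge2$, and put $E=\Gamma_t^{1/2}\Pi\Gamma_t^{1/2}$. By (8), the drift of $\operatorname{tr}(\Pi\Gamma_t\Pi)^p=\operatorname{tr}E^p$ is at most
$$\frac p2\sum_j\sum_{i=1}^{p-1}\operatorname{tr}\big(E^iH_t(e_j)E^{p-i}H_t(e_j)\big)\le\frac{p^2}2\sum_j\operatorname{tr}\big(E^pH_t(e_j)^2\big)\le4p^2\operatorname{tr}E^p.$$
The first inequality is Young's inequality in an eigenbasis of $E$. Hence
$$\mathbb E\operatorname{tr}(\Pi\Gamma_t\Pi)^p\le e^{4p^2t}\operatorname{rank}\Pi.\tag{10}$$

Next, $\Psi_t'=\Gamma_t^{-1}\succeq\Psi_t$, and $\Psi_1\succeq Q_1^{-1}$ by operator convexity of the inverse. So $\Gamma_t\preceq e^{1-t}Q_1$ for $t\ge1$. With (10), this gives
$$Q_\infty\preceq2Q_1,\qquad\mathbb E\|\Gamma_t\|_{\rm HS}^2\le Cde^{-2t}.\tag{11}$$
In particular $P_t$ collapses to a point, so $a_\infty\sim P$. Let $M$ be the average of $q$ independent copies of $(a_t)$. The bound on $h(M)$ follows from (11).

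*Step 2: counting eigenvalues.* This step is in the spirit of the Birman–Schwinger principle. Let $n_+(B)$ be the number of positive eigenvalues of a symmetric matrix $B$. It is monotone, subadditive and lower semicontinuous. For $B,B'\succ0$ it satisfies $n_+(B-B')=n_+(B'^{-1}-B^{-1})$.

Fix a deterministic $S\succeq I$. For $j\ge0$, let $\Pi_j$ be the spectral projection of $S$ on $[1,2^j]$, and let $\bar\Gamma_j$ be the average of $\Gamma_t$ over $[2^{-j-1},2^{-j}]$. Put $C_2=e^{17}$ and
$$r_j=n_+\big(\Pi_j/C_2-\bar\Gamma_j^{-1}\big).$$
This is the number of eigenvalues of $\Pi_j\bar\Gamma_j\Pi_j$ above $C_2$. Jensen's inequality and (10) with $p=2^{j+2}$ give
$$\mathbb Er_j\le e^{-2^{j+2}}\operatorname{rank}\Pi_j.\tag{12}$$

We have $\bar\Gamma_l^{-1}\succeq\Psi_{2^{-l-1}}\succeq\sum_{j>l}2^{-j-1}\bar\Gamma_j^{-1}$. This yields the first of the inequalities
$$2\bar\Gamma_l^{-1}\succeq\bar\Gamma_l^{-1}+\sum_{j>l}2^{-j-1}\bar\Gamma_j^{-1},\qquad\Pi_l+\sum_{j>l}2^{-j-1}\Pi_j\succeq\tfrac14S^{-1},$$
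and the second is checked on each eigenvector of $S$. Together they imply
$$n_+(\bar\Gamma_l-8C_2S)=n_+\big(S^{-1}/(4C_2)-2\bar\Gamma_l^{-1}\big)\le\sum_{j\ge l}r_j.$$
Now use $Q_\infty\preceq2\sum_l2^{-l-1}\bar\Gamma_l$ and (12). With $C_3=16C_2$, and summing over the eigenvalues $s$ of $S$,
$$\mathbb E\,n_+(Q_\infty-C_3S)\le\sum_s\ \sum_{j:\,2^j\ge s}(j+1)e^{-2^{j+2}}\le\operatorname{tr}e^{-2S}.$$

For an arbitrary symmetric $S$, raise the eigenvalues below $1$ to $1$. Each such change has rank one, so
$$\mathbb E\,n_+(Q_\infty-C_3S)\le\operatorname{tr}g(S),\qquad g(s)=2\cdot\mathbf 1_{s<1}+e^{-2s}\mathbf 1_{s\ge1}.$$

*Step 3: summing.* We have $\int e^sg(s)\,ds=2e+e^{-1}\le e^2$. For any deterministic symmetric $B$, it follows that
$$\mathbb E\operatorname{tr}e^{B+Q_\infty/C_3}=\int_{\mathbb R} e^u\,\mathbb E\,n_+(B+Q_\infty/C_3-uI)\,du\le\int_{\mathbb R} e^u\operatorname{tr}g(uI-B)\,du\le e^2\operatorname{tr}e^B.$$
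Iterating over the $q$ independent copies gives $\mathbb E\operatorname{tr}\exp(q^2\langle M\rangle_\infty/C_3)\le de^{2q}$. Markov's inequality concludes, with $C_1=3C_3$. ∎

## C THE EXPECTED ENTROPY

The first lemma says that $\varphi_L$ grows along a martingale almost as fast as $\frac12|\cdot|^2$.

**Lemma 7.** *Let $L\ge d$, let $M$ be a continuous $L^2$-bounded martingale with $h(M)<\infty$, and put $u=\mathbb E\varphi_L(2M_\infty)$. Then*
$$\mathbb E\varphi_L(M_\infty)\ge\mathbb E\varphi_L(M_0)+\tfrac12\mathbb E|M_\infty-M_0|^2-Ch(M)\sqrt u.$$

*Proof.* Consider the open set $O=\{y:\varphi_L(2y)<L\}$. Let $y\in O$, and let $\theta$ attain $\varphi_L(y)$. Since $\varphi_L(y)\ge0$,
$$\Lambda(\theta)\le\langle\theta,y\rangle\le\varphi_L(2y)<L.$$
The constraint is therefore inactive. So on $O$, the function $\varphi_L=\varphi$ is smooth, $\theta=\nabla\varphi(y)$, and $U(y)\le\varphi_L(2y)$.

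Put $B_s=\nabla^2\Lambda(s\theta)$ for $s\in[0,1]$, so that $B_0=I$. Applying (1) to the tilted law gives
$$\|B_s^{-1/2}B_s'B_s^{-1/2}\|_{\rm HS}^2\le8\,\theta^\top B_s\theta.$$
We also have $\frac12\frac d{ds}\|\log B_s\|_{\rm HS}^2=\operatorname{tr}\big((\log B_s)B_s^{-1/2}B_s'B_s^{-1/2}\big)$ and $\int_0^1\theta^\top B_s\theta\,ds=U(y)$. Hence $\|\log B_1\|_{\rm HS}^2\le8U(y)$. Since $\nabla^2\varphi(y)=B_1^{-1}\succeq I-\log B_1$, every $\Sigma\succeq0$ satisfies
$$\operatorname{tr}(\nabla^2\varphi(y)\Sigma)\ge\operatorname{tr}\Sigma-\sqrt{8\varphi_L(2y)}\,\|\Sigma\|_{\rm HS}.\tag{13}$$

Let $\tau$ be the first time at which the submartingale $\varphi_L(2M_t)$ is at least $L/2$. Doob's inequality gives $\mathbb P(\tau<\infty)\le2u/L$. Before $\tau$, the martingale stays in a compact subset of $O$. Itô's formula, (13) and the Cauchy–Schwarz inequality give
$$\mathbb E\varphi_L(M_\infty)\ge\mathbb E\varphi_L(M_\tau)\ge\mathbb E\varphi_L(M_0)+\frac12\mathbb E\int_0^\tau\operatorname{tr}\Sigma_t\,dt-Ch(M)\sqrt u.$$
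The remaining part satisfies $\mathbb E\int_\tau^\infty\operatorname{tr}\Sigma_t\,dt\le h(M)\sqrt{d\,\mathbb P(\tau<\infty)}\le h(M)\sqrt{2u}$. ∎

**Lemma 8.** *Let $q\ge C\log(2d)$ and $L\ge d$, and put $\Delta=dq^{-3/2}+Le^{-c_1q}$. For $\lambda\in[0,4]$, $r\in[0,1]$ and $b\in\mathbb R^d$,*
$$\mathbb E\varphi_L(\lambda Y)\le\mathbb E\varphi_L(\lambda\bar X_q)\le\frac{\lambda^2d}{2q}+C\Delta,\tag{14}$$
$$\mathbb E\varphi(b+rY)\ge\frac{r^2d}{2q}-\varphi(4b)-C\Delta.\tag{15}$$

*Proof.* Take $M$ from Lemma 6. Let $\tau$ be the first time at which $\|\langle M\rangle_t\|$ reaches $\sigma^2=C_1/q$. With an independent Brownian motion $W'$, set
$$N_t=M_\tau+(\sigma^2I-\langle M\rangle_\tau)^{1/2}W'_{t\wedge1}.$$
Then $N_\infty\sim\mathcal N(0,\sigma^2I)$, because $\exp(i\langle x,M_t\rangle+\frac12x^\top\langle M\rangle_tx)$ stopped at $\tau$ is a bounded martingale. This is Maurey's device. Moreover, $h(N)\le\sigma^2\sqrt d$.

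For $c_1$ small enough, Lemma 5 gives
$$\mathbb E\varphi_L(\lambda N_\infty)\le\tfrac12\lambda^2\sigma^2d+C\Delta,\qquad\mathbb E\varphi_L(2\lambda N_\infty)\le C(d/q+\Delta).$$
Apply Lemma 7 to $\lambda N$, and note that $(\sqrt d/q)\sqrt{d/q+\Delta}\le C\Delta$. We obtain
$$\mathbb E\varphi_L(\lambda M_\tau)\le\tfrac12\lambda^2\sigma^2d-\tfrac12\lambda^2\big(\sigma^2d-\mathbb E|M_\tau|^2\big)+C\Delta\le\frac{\lambda^2d}{2q}+C\Delta.$$
Also $\mathbb E|M_\infty-M_\tau|\le\sqrt{(d/q)\,de^{-q}}$. The Lipschitz bound and (5) now prove (14).

For (15), use (5) to bound the left side from below by $\mathbb E\varphi_L(b+r\bar X_{q+1})$. Apply Lemma 7 to $b+rM$, where $M$ now embeds $\bar X_{q+1}$. Convexity, (5) and (14) give $u\le\varphi(4b)+C(d/q+\Delta)$. The error term of Lemma 7 is thus at most $\varphi(4b)+C\Delta$. The main term is $r^2d/(2q+2)\ge r^2d/(2q)-\Delta$. ∎

## D PROOFS OF THE UPPER BOUNDS

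### D.1 Removing the Truncation

A crude moment bound is enough, because $L$ can be exponentially large in $q$.

**Lemma 9.** *If $q\ge6$, then $Z$ lies almost surely in the interior of the domain of $\varphi$, and*
$$\mathbb E\,U(Z)^2\le Cq^4d^7(1+\gamma)^2.$$

*Proof.* Write the density of $X$ as proportional to $e^{-V}$, with $V$ closed and convex and $\min V=0$. Dilating by $2$ about a minimizer shows that $\mathbb Ee^{V(X)/2}\le2^d$. By Jensen's inequality, $V(0)\le2d$.

Let $s\in(0,1)$. Applying (6) to the law of $(1-s)z+sX$, and using the convexity of $V$, gives
$$\varphi((1-s)z)\le d\log(1/s)+V(z).\tag{16}$$
Also $V(y)\le V(y/(1-s))+2sd$. The density of $X$ is therefore at least $(1-s)^de^{-2sd}\ge1-3sd$ times that of $(1-s)X$. With $t=2d+10\log(1/s)$, we get
$$\mathbb P(V(X)>t)\le s^5,\qquad\mathbb P\big(V(X/(1-s))>t\big)\le4sd.$$

Write $Y=\alpha(X_1+\dots+X_5)+(1-5\alpha)X'$ with $\alpha=k/n$. The $X_j$ are independent block means with law $P$, and $X'$ is the mean of the remaining $\xi_i$. There are at least $k$ of these, so $\mathbb Ee^{V(X')/2}\le2^d$ as in (5).

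Outside an event of probability $6s^5+(4sd)^5$, all six vectors lie in the convex set $\{V\le t\}$, and so does some $X_j/(1-s)$. Then $Y=(1-2\delta)z$, with $\delta=\alpha s/2$ and $V(z)\le t$. By (16), the point $z'=Y/(1-\delta)$ satisfies $\varphi(z')\le d\log(1/\delta)+t$.

Set $1/\lambda=1-(1-w)\delta$. Then $\lambda Z$ is a convex combination of $m_0$ and $z'$. Since $\lambda>1$ and $0$ is interior to the domain, so is $Z$. By (7),
$$U(Z)\le\frac{\varphi(\lambda Z)}{\lambda-1}\le\frac{\gamma+\varphi(z')}\delta\le\frac{Cq^2d(1+\gamma)}{s^2}.$$
This fails with probability at most $C(sd)^5$. Letting $s\to0$ proves the first claim, and integrating the tail proves the second. ∎

### D.2 Proof of Theorems 1 and 2

Choose $L=(1+\gamma)e^{c_1q/2}$, which is at least $d$ when $C_0$ is large. Put
$$\rho=\mathbb E[U(Z)\mathbf 1_{\ell(Z)>L}]\le\mathbb E\,U(Z)^2/L.$$
For large $C_0$, Lemma 9 gives
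$$\Delta+\rho\le C\Delta',\qquad\text{where }\Delta'=dq^{-3/2}+\gamma e^{-c_1q/4}.$$

**Proof of (2).** Take $\lambda=1+(1-w)/2$. Then $\lambda Z=\lambda w\,m_0+(1-\lambda w)\lambda'Y$, with $0<1-\lambda w\le1-w$ and $0\le\lambda'\le2$. By the truncated form of (7), convexity and (14),
$$\mathbb E\,\ell(Z)\le\frac{\mathbb E\varphi_L(\lambda Z)}{\lambda-1}+\rho\le3\gamma+2\,\mathbb E\varphi_L(\lambda'Y)+\rho\le C(\gamma+d/q).$$
Dividing by $k$ gives (2).

**Proof of (3).** Use the truncated form of (7) on $\{\ell(Z)\le L\}$, and $\varphi_L\ge0$ elsewhere. For $\lambda\in[0,2]$ this gives
$$(\lambda-1)\,\mathbb E\,\ell(Z)\le\mathbb E\varphi_L(\lambda Z)-\lambda\,\mathbb E\varphi(Z)+2\rho.\tag{17}$$
Take $\lambda=1+\varepsilon$, $\eta=\lambda\varepsilon^2\le3/8$, $b=wm_0$ and $\beta=\varphi(b/\varepsilon^2)$. We may assume that $\beta$ is finite. We have
$$\lambda Z=\eta\,\frac b{\varepsilon^2}+(1-\eta)\,\frac{\lambda(1-w)}{1-\eta}\,Y,\qquad\varphi(4b)\le4\varepsilon^2\beta.$$
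Lemma 8 therefore gives
$$\mathbb E\varphi_L(\lambda Z)\le\eta\beta+\frac{\lambda^2}{1-\eta}\,\frac{(1-w)^2d}{2q}+C\Delta,\qquad\mathbb E\varphi(Z)\ge\frac{(1-w)^2d}{2q}-4\varepsilon^2\beta-C\Delta.$$
Since $\lambda^2/(1-\eta)-\lambda\le\varepsilon+C\varepsilon^2$, inequality (17) becomes
$$\mathbb E\,\ell(Z)\le(1+C\varepsilon)\frac{(1-w)^2d}{2q}+C\varepsilon\beta+\frac{C\Delta'}\varepsilon.\tag{18}$$
We have $q^{-1/2}\le2\varepsilon^2$ and $1/(kq)\le(1+1/q)/n$. If $w\le1/2$, the error $dq^{-3/2}/\varepsilon$ is absorbed by the first term, and dividing by $k$ gives (3).

If $w>1/2$, we need an error proportional to $r^2$, where $r=1-w$. Put $\Delta_r=r^2\Delta'$. We repeat the argument with three refinements.

- *Upper bound.* In the proof of (14), replace $\lambda$ by $\lambda r$. Lemma 5 is then used at a time $t\le Cr^2/q$, and $h(\lambda rN)\le Cr^2\sqrt d/q$. Both errors are at most $C\Delta_r$, since $e^{-cq/r^2}\le r^2e^{-cq}$. Only the Lipschitz term is larger, and it is at most $Cr(1+\gamma)e^{-c_1q/2}$.
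- *Lower bound.* In (15) we have $h\le Cr^2\sqrt d/q$, so $C\Delta$ improves to $C\Delta_r$.
- *Exceptional terms.* The Lipschitz term and $\rho$ are together at most $C(1+\gamma)e^{-c_1q/4}$. If $\gamma\ge1$ or $r\ge e^{-c_1q/16}$, this is at most $Cr^2dq^{-3/2}+C\gamma e^{-c_1q/4}$, and (3) follows as before.

It remains to treat $\gamma<1$ and $r<e^{-c_1q/16}$, where the problem is local. The Hessian estimate in the proof of Lemma 7, $\|\log\nabla^2\varphi(y)\|_{\rm HS}^2\le8U(y)$, holds at every interior point. For $|y|\le c$ we have $U(y)\le\varphi(2y)\le C|y|^2$. Since $\ell(y)=\int_0^1s\,y^\top\nabla^2\varphi(sy)y\,ds$, there is a universal $c_2$ such that
$$\ell(y)\le\tfrac12(1+C|y|)|y|^2,\qquad\varphi(y)\ge\tfrac14|y|^2\qquad\text{for }|y|\le c_2.$$
Now $\varphi(m_0)\le\gamma r/w\le2r$. Hence $|b|\le C\sqrt r$, the point $b/\varepsilon^2$ lies in this ball, and $|b|^2\le4\varepsilon^4\beta$.

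On the event $|Y|\le r^{-3/4}$ we have $|Z|\le Cr^{1/4}\le\min(c_2,\varepsilon)$. This event therefore contributes at most $\frac12(1+C\varepsilon)(|b|^2+r^2d/q)$ to $\mathbb E\,\ell(Z)$. By (5) and the equivalence of log-concave moments, $\mathbb E|Y|^8\le Cd^4$, so the complement has probability at most $Cd^4r^6$. By Lemma 9 and Cauchy–Schwarz, the complement contributes at most $Cq^2d^6r^3\le C\varepsilon r^2d/q$. This proves (3) in the last case.

**Proof of Theorem 1.** Let $w=0$ and $\varepsilon=(k/n)^{1/4}$. The upper bound is (18). For the lower bound, apply (17) and Lemma 8 with $\lambda=1-\varepsilon$:
$$-\varepsilon\,\mathbb E\,\ell(Y)\le-\varepsilon(1-\varepsilon)\frac d{2q}+Cdq^{-3/2}.$$
Dividing by $-\varepsilon k$ finishes the proof. ∎

### D.3 Proof of Proposition 4

We use an entropy comparison in the manner of Cover and Zhang (1994). Let $j\ge2$, let $\mathsf h$ denote differential entropy, and let $e^{-V}$ be the log-concave density of $\bar X_{j-1}$. Gibbs' inequality and the argument for (5) give
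$$\mathsf h(\bar X_j)\le\mathbb EV(\bar X_j)\le\mathbb EV(\bar X_{j-1})=\mathsf h(\bar X_{j-1}).$$
Apply (6) to the conditional law of $X_1$ given $\bar X_j$:
$$\mathbb E\varphi(\bar X_j)\le I(X_1;\bar X_j)=\mathsf h(j\bar X_j)-\mathsf h((j-1)\bar X_{j-1})\le d\log\frac j{j-1}\le\frac{3d}{j+1}.$$

Put $n'=\max(n,2k)$ and $Y'=\frac1{n'}\sum_{i\le n}\xi_i$. Jensen's inequality and the last bound with $j=\lfloor n'/k\rfloor$ give $n'\,\mathbb E\varphi(Y')\le3kd$.

Take $\lambda=(n+n_0)/(n'+n_0-a)>1$. Then $\lambda Z$ is a convex combination of $Y'$ and the image of $\mu_1$. By (7),
$$\ell(Z)\le\frac{\varphi(\lambda Z)}{\lambda-1}\le\frac{n'\varphi(Y')+(n_0-a)\,kD(\mu_1)}{a-(n'-n)}.$$
Take expectations and divide by $k$. ∎

## E PROOF OF THE LOWER BOUND

We build a constraint that individual samples almost never meet, but that binds the fitted distribution.

**The family.** Risks add over independent factors, so we may assume $d=2m$. Put $\delta=4m^{-1/n}$. The hypothesis makes $\delta n^2$ and $n^3/m$ smaller than any prescribed universal constant.

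Let $P_0=\mathcal N(0,I_m)\otimes\mathrm{Exp}(1)^{\otimes m}$, and define the convex set
$$\mathcal C=\Big\{(x,s)\in\mathbb R^m\times\mathbb R_+^m:\ |x|^2+\frac mn\psi(s)\le m+\frac{5m}{4n}\Big\},\qquad\psi(s)=\Big(1-\frac{\min_is_i}\delta\Big)_+.$$
Take $p^*=P_0(\cdot\mid\mathcal C)$ and $T(x,s)=(x,s)$. Then LC(1) holds. Since $\psi\le1$, Chebyshev's inequality gives $P_0(\mathcal C^c)\le32n^2/m$. By this bound and symmetry, $\mu^*=(0,\nu\mathbf 1)$ with $\nu\ge1/2$.

**A likely event.** Let $\hat\mu=(\bar x,\bar s)$ be the MLE, and put $J(s)=\sum_i(s_i-1-\log s_i)$. Consider the event
$$\Big||\bar x|^2-\frac mn\Big|\le\frac m{8n},\qquad\min_i\bar s_i\le\frac\delta2,\qquad J(\bar s)\le4m.$$
Under $P_0^{\otimes n}$, the three conditions fail with probability at most $128/m$, $(1-(\delta/4)^n)^m\le1/e$ and $1/4$. The last bound uses $\mathbb EJ(\bar s)\le m$. Conditioning on $\mathcal C$ costs at most $32n^3/m$, so the event has probability at least $1/4$ under $p^*$. We work on this event and set $B=\frac12|\bar x|^2+J(\bar s)\le5m$.

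**The entropy at the MLE.** Let $mv$ be the expectation of $|x-\bar x|^2$ under $p_{\hat\mu}$. Averaging the constraint gives
$$|\bar x|^2+mv+\frac mn\psi(\bar s)\le m+\frac{5m}{4n}.$$
Since $\psi(\bar s)\ge1/2$, we get $v\le1-1/(8n)$. Divergence from a product measure is at least the sum of the marginal divergences. The maximum entropy properties of Gaussian and exponential laws then give
$$\mathrm{KL}(p_{\hat\mu}\|P_0)\ge B+\frac m2(v-1-\log v)\ge B+\frac m{256n^2}.\tag{19}$$

**The entropy at a nearby point.** Put $\varepsilon=\delta/\nu\le2\delta$ and
$$\mu'=(1-\varepsilon)\hat\mu+\varepsilon\mu^*=\big((1-\varepsilon)\bar x,\ \delta\mathbf 1+(1-\varepsilon)\bar s\big).$$
Define a law $Q$ with mean $\mu'$ from the following independent pieces.

- Each $s_i$ is $\delta$ plus an exponential variable of mean $(1-\varepsilon)\bar s_i$, so that $\psi(s)=0$.
- We set $x=(1-\varepsilon)\bar x+z$, where $z$ is standard Gaussian conditioned on $|z|^2+2|\langle z,\bar x\rangle|\le m+m/(8n)$. This event is symmetric, and it has probability at least $1/2$ by Chebyshev's inequality.

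Then $Q$ is supported in $\mathcal C$, and
$$\mathrm{KL}(Q\|P_0)\le B+\log2+m\delta-m\log(1-\varepsilon)\le B+\log2+5m\delta.\tag{20}$$

**Conclusion.** For laws on $\mathcal C$, we have $\mathrm{KL}(\cdot\|p^*)=\mathrm{KL}(\cdot\|P_0)+\log P_0(\mathcal C)$. Apply (7) with $\lambda=1-\varepsilon$, then (6), (19) and (20):
$$\varepsilon\,\mathrm{KL}(p^*\|p_{\hat\mu})\ge(1-\varepsilon)D(\hat\mu)-D(\mu')\ge\frac m{512n^2}-15m\delta-\log2\ge\frac m{1024n^2}.$$
Thus $\mathrm{KL}(p^*\|p_{\hat\mu})\ge c\,m^{1+1/n}/n^2$ with probability at least $1/4$, which proves Theorem 3. ∎
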